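# The Limits of Constraint Reduction in p-Skyline Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *p-skyline* relation refines the skyline relation by making some attributes more important than others. Mindolin and Chomicki elicit a maximal such relation from superior examples. They turn the table into a system of *negative constraints*, reduce that system, and solve what remains. In their experiments the reduction can remove over 99% of the constraints.

We determine how far this approach can be improved in the worst case. On $d$ attributes, their pairwise reduction leaves at most $T_d\sim 3^d\sqrt{3/(4\pi d)}$ constraints. We construct a system of $(1-o(1))T_d$ constraints that is contained in every system equivalent to it. Hence exact minimization cannot improve even the leading constant. We deduce that the memory needed for deterministic elicitation in one scan of the table is $(1+o(1))T_d$ bits.

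We then show that a few more scans help very little. For all fixed $p$ and $\varepsilon>0$, a randomized algorithm that makes $p$ sequential scans of an adversarially ordered table of $N$ tuples needs $N^{1-\varepsilon}$ bits. This holds with one superior example and $O_{p,\varepsilon}(\log N)$ three-valued attributes, where the whole table occupies $O_{p,\varepsilon}(N\log N)$ bits. No complexity assumptions are used.

## 1 Introduction

A skyline query [4] treats all attributes as equally important. The p-skyline framework of Mindolin and Chomicki [19] lifts this restriction, and it infers the importance of attributes from feedback. The user marks some tuples as *superior*. The system then finds a maximal p-skyline relation under which no marked tuple is dominated.

Each pair of a superior tuple and another tuple gives a *negative constraint* on the relation. The running time of the algorithm of [19] is proportional to the number of these constraints, so it pays to discard the redundant ones.

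**Example 1.** Five flats are rated on four attributes, and higher ratings are better. Ann marks $g$ as superior.

| | size | view | rent | commute |
|---|---|---|---|---|
| $g$ | 2 | 2 | 2 | 2 |
| $t_1$ | 3 | 2 | 1 | 2 |
| $t_2$ | 2 | 3 | 1 | 2 |
| $t_3$ | 3 | 2 | 1 | 1 |
| $t_4$ | 3 | 3 | 1 | 1 |

Because of $t_1$, *size* cannot be more important than *rent*. Because of $t_2$, neither can *view*. The constraint of $t_3$ follows from that of $t_1$ alone. The constraint of $t_4$ follows from those of $t_1$ and $t_2$ together, but from neither separately.

Redundancy of the first kind is easy to detect. In one experiment of [19], removing it reduces about $7.5\cdot10^6$ constraints to about $12\cdot 10^3$. Redundancy of the second kind is harder: deciding whether a subsystem is equivalent to the whole system is co-NP-complete [19].

This leaves two questions. Would exact minimization guarantee much smaller systems? And could another method, with its own summary of the data and perhaps several scans of the table, always work in small memory? We answer both negatively. Let

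$$T_d=\sum_r \frac{d!}{r!\,r!\,(d-2r)!}=(1+o(1))\,3^d\sqrt{\frac{3}{4\pi d}}$$

be the central trinomial coefficient.

- Pairwise reduction leaves at most $T_d$ constraints on $d$ attributes, and exact minimization may leave $(1-o(1))T_d$ (Theorem 1).
- For deterministic elicitation in one scan, $(1+o(1))T_d$ bits of state are necessary and sufficient (Theorem 2).
- For fixed $p$ and $\varepsilon$, randomized elicitation in $p$ scans needs $N^{1-\varepsilon}$ bits on some tables with $N$ tuples and $O_{p,\varepsilon}(\log N)$ attributes (Theorem 3). With $N^{o(1)}$ attributes, $N^{1-o(1)}$ bits are needed even for $o(\log^{1/4}N)$ scans (Corollary 1).

The memory bounds hold although the algorithm may return *any* maximal relation, and although its answer takes only $d^2$ bits. They concern worst-case tables in a worst-case order, so they do not conflict with the experiments of [19].

Section 2 fixes the notation. Section 3 treats the size of constraint systems, and Section 4 treats memory. Section 5 discusses related work, and Section 6 lists open questions. The proofs are in the Appendix.

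## 2 Basic notations

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2.

### 2.1 p-skyline relations

Let $\mathcal A$ be a set of $d$ numerical attributes, with larger values preferred. A *p-expression* uses every attribute exactly once and is built with Pareto accumulation $\otimes$ and prioritized accumulation $\&$ [16]. Its *p-graph* has an edge $A\to B$ whenever some subexpression $\pi_1\,\&\,\pi_2$ has $A$ in $\pi_1$ and $B$ in $\pi_2$. We then call $A$ a *parent* of $B$.

Let $BetIn(o,o')$ be the set of attributes on which $o$ is better than $o'$. We use two facts from [19, Theorems 3–5].

1. For $o\ne o'$, we have $o\succ o'$ iff every attribute of $BetIn(o',o)$ has a parent in $BetIn(o,o')$.
2. One p-skyline relation is contained in another iff the same holds for the edge sets of their p-graphs.

We therefore identify a relation with its p-graph.

A *star forest* is a disjoint union of isolated nodes and stars, where the edges of each star all leave its center or all enter it. Every star forest is a p-graph: combine expressions $A\,\&\,(B_1\otimes\dots\otimes B_j)$ and $(B_1\otimes\dots\otimes B_j)\,\&\,A$ by $\otimes$.

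### 2.2 Negative constraints

**Definition 1 (Negative constraint).** A *constraint* is a pair $\tau=(L,R)$ of disjoint sets of attributes with $R\neq\emptyset$. A p-graph *violates* $\tau$ if every attribute of $R$ has a parent in $L$, and *satisfies* $\tau$ otherwise. Two systems of constraints are *equivalent* if the same p-graphs satisfy them.

Let $\mathcal O$ be a table, and let $G$ be a set of superior examples contained in its skyline. A relation *favors* $G$ if no tuple of $\mathcal O$ dominates a tuple of $G$. Equivalently, it satisfies

$$\mathcal N(G,\mathcal O)=\{(BetIn(o,g),\,BetIn(g,o)) : g\in G,\ o\in\mathcal O,\ o\ne g\}.$$

The *sign vector* of $(L,R)$ is $1$ on $L$, $-1$ on $R$, and $0$ elsewhere. Every system arises from a table with one superior example: take $G=\{\mathbf 0\}$, and let $\mathcal O$ consist of $\mathbf 0$ and the sign vectors of the constraints. We use this table whenever we give a system to an algorithm.

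## 3 Reducing systems of negative constraints

### 3.1 Pairwise reduction

If $L'\subseteq L$ and $R\subseteq R'$, then $(L,R)$ implies $(L',R')$. The pairwise reduction of [19, Section 4.5] therefore keeps only the coordinatewise maximal sign vectors. These form an antichain in $\{-1,0,1\}^d$. By [5], no antichain there is larger than the set of vectors with coordinate sum zero. This gives the following bound.

**Proposition 1.** *Pairwise reduction leaves at most $T_d$ constraints.*

The largest antichain itself is highly redundant.

**Example 2.** Take the $T_d-1$ constraints with $|L|=|R|\ge1$. Pairwise reduction removes none of them. Yet the $d(d-1)$ constraints with $|L|=|R|=1$ forbid every edge, so they imply all the others.

### 3.2 Systems that cannot be reduced

Example 2 suggests that exact minimization might have a much better worst case than pairwise reduction. It does not, even if it may introduce new constraints.

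**Theorem 1 (irreducible system).** *There is a constant $\kappa>0$ such that for all sufficiently large $d$, there is a system $\mathcal F$ of at least $(1-d^{-\kappa/\log\log d})\,T_d$ constraints on $d$ attributes with the following properties:*

*(a) for each $\tau\in\mathcal F$, some star forest $\Gamma_\tau$ violates $\tau$ and no other member of $\mathcal F$;*

*(b) every system of constraints equivalent to $\mathcal F$ contains $\mathcal F$.*

To violate $(L,R)$ we choose a map $\pi:R\to L$ and draw the edges $\pi(b)\to b$. The resulting graph also violates $(\pi(R'),R')$ for every nonempty $R'\subset R$. All these constraints must be absent from $\mathcal F$, while $\mathcal F$ must be almost as large as an antichain can be.

We meet both requirements in two steps. First, we let $|R|-|L|$ drift slowly with $|R|$, so that only sets $R'$ missing few elements of $R$ matter. Second, we hash the constraints to a circle and delete those that land in a small set of *holes*. From every point of the circle, some arithmetic progression spends its next several steps in the holes. We choose $\pi$ so that removing elements from $R$ follows this progression.

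A simpler construction covers tables of the size used in the experiments of [19].

**Example 3.** We build a table with 22 attributes, 50,000 tuples and 150 superior examples. Split the attributes into a set $X$ of 13, a set $Y$ of 7, and two more, $u$ and $v$. There are 90,090 sign vectors $\alpha$ on $X$ with four entries $1$ and four entries $-1$. There are 210 sign vectors $\beta$ on $Y$ with two of each.

Take superior tuples $(\mathbf 0,-\beta_j,j,-j)$ for $j\in[150]$, with distinct $\beta_j$. Take 49,850 other tuples $(\alpha,\mathbf 0,151,0)$, with distinct $\alpha$. A pair with one tuple of each kind gives the constraint

$$(L_\alpha\cup L_\beta\cup\{u,v\},\ R_\alpha\cup R_\beta).$$

Draw perfect matchings from $L_\alpha$ to $R_\alpha$ and from $L_\beta$ to $R_\beta$. This graph violates the constraint of $(\alpha,\beta)$. Comparing cardinalities shows that it violates that of no other pair $(\alpha',\beta')$. It also satisfies the constraints between superior tuples, since these have $u$ or $v$ in $R$. So none of the 7,477,500 constraints between the two kinds of tuples can be dropped.

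## 4 Elicitation with limited memory

An algorithm need not keep an equivalent system. It only has to solve the following problem, which [19] solves in polynomial time.

**Problem OPT-FDF⁺-PSKYLINE.** *Given a table $\mathcal O$ and a subset $G$ of its skyline, return some maximal p-skyline relation favoring $G$.*

**Definition 2 (Scan algorithm).** A *$p$-scan algorithm with $S$ bits* knows $\mathcal A$ and $G$. It reads $\mathcal O$ sequentially $p$ times, in one fixed order that it does not choose. It keeps $S$ bits of state between tuples and computes its answer from the final state. Computation on a single tuple is unrestricted. A *randomized* algorithm has free access to a random string and must succeed with probability at least $2/3$ on every input.

### 4.1 One scan

Generating the constraints and reducing them pairwise takes one scan. With a suitable encoding of its state, this method is asymptotically optimal.

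**Theorem 2 (one scan).** *The least memory with which a deterministic one-scan algorithm solves OPT-FDF⁺-PSKYLINE on all tables with $d$ attributes is $(1+o(1))T_d$ bits. The lower bound holds with one superior example and values in $\{-1,0,1\}$.*

### 4.2 Several scans

With many scans, little memory is needed. A relation has $O(d^4)$ minimal extensions, and every chain of extensions has length $O(d^2)$ [19, Corollaries 3 and 4]. One scan can test all the minimal extensions of the current relation. Thus $O(d^2)$ scans and $\mathrm{poly}(d)$ bits suffice.

With a constant number of scans, the memory must be close to the size of the table.

**Theorem 3 (several scans).** *Let $p\ge1$, $0<\varepsilon<1$ and $\log N\ge 51(p+1)^4/\varepsilon^2$. There is*

$$d\le 2^{17(p+1)^4/\varepsilon}\log N$$

*such that every randomized $p$-scan algorithm for OPT-FDF⁺-PSKYLINE on tables with $d$ attributes and at most $N$ tuples uses at least $N^{1-\varepsilon}$ bits. This holds with one superior example and values in $\{-1,0,1\}$.*

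For fixed $p$ and $\varepsilon$, little room remains in either parameter. Such a table can be stored in $O(dN)$ bits. By Theorem 2, a lower bound of $N^{1-\varepsilon}$ is possible only when $d=\Omega(\log N)$.

Taking $\varepsilon=(51(p+1)^4/\log N)^{1/2}$ lets the number of scans grow.

**Corollary 1.** *If $p=o(\log^{1/4}N)$, randomized $p$-scan elicitation needs $N^{1-o(1)}$ bits on some tables with at most $N$ tuples and $N^{o(1)}$ attributes.*

### 4.3 Encoding pointers as constraints

Theorem 3 comes from *pointer chasing*. We are given functions $f_1,\dots,f_k:[M]\to[M]$. With $s_0=1$ and $s_i=f_i(s_{i-1})$, the task is to find $s_k$. This is hard in $k-1$ scans if the functions arrive in the order $f_k,\dots,f_1$.

**Proposition 2 (encoding).** *Let $k\ge2$, $\Delta\ge k$ and $\lambda\ge4k$ be integers, and let $M=2^{2\lambda\Delta}$. On a fixed set of at most $6k\Delta\,2^{\lambda k}$ attributes there are systems $\mathcal N_0,\mathcal N_1,\dots,\mathcal N_k$ such that:*

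1. *$\mathcal N_0$ is fixed, and $\mathcal N_i$ depends only on $f_i$ for $i\ge1$;*
2. *the systems $\mathcal N_0\cup\mathcal N_1,\mathcal N_2,\dots,\mathcal N_k$ are disjoint and have fewer than $M\,2^{16k^3\Delta}$ constraints in total;*
3. *a fixed function maps every maximal p-graph satisfying all the systems to $s_k$.*

The obstacle is that negative constraints can only forbid edges. Suppose some edges spell $s_{i-1}$, other edges spell $s_i$, and we forbid the inconsistent combinations. A graph may spell a wrong $s_i$ and leave $s_{i-1}$ unfinished. The wrong value then blocks the missing edges, so the graph can be maximal.

We let each edge spell one code symbol of *all* the pointers at once, and we tolerate more wrong symbols for later pointers. A graph large enough to exceed the tolerance for $s_i$ has already spelled $s_{i-1}$. As a result, correct symbols can always be added.

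The table stays small because a constraint $(L,R)$ accepts *any* parent in $L$. One tuple can thus refer to two consecutive pointers and leave all the others unspecified.

The construction also applies outside preference queries.

**Corollary 2.** *Fix $p$, and let $\nu$ be sufficiently large. A randomized $p$-pass algorithm that finds a maximal independent set of a $\nu$-vertex hypergraph from a stream of its hyperedges (with repetitions allowed) needs $2^{\nu/2^{8(p+1)^2}}$ bits.*

## 5 Related work

### 5.1 Skylines and preference elicitation

The accumulation operators are due to Kießling [16]. Jiang et al. [14] used superior and inferior examples to infer preferences on attribute values. The elicitation problem, the negative constraints and the reductions studied here all come from [19]. That paper proves that testing equivalence is hard, but gives no lower bound on the size of the reduced system or on memory. We know of no later bound of either kind.

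Meneghetti et al. [18] study the evaluation of p-skyline queries. Das Sarma et al. [9] compute skylines in several passes. In both works the preference relation is given.

### 5.2 Redundancy and antichains

The largest size of an irredundant system has been studied for constraint languages [6], and Ellis [10] studies irredundant families of subcubes. Our upper bounds use the antichain theorems of [5] and [21].

The set of holes in Theorem 1 is a discrete analogue of a Nikodym set. Lemma 1 adapts the quadratic-residue construction of Green and Ruzsa [11, Section 5]. The drifting layers and the realization of progressions by p-graphs are what we add.

### 5.3 Streaming lower bounds

The closest lower bounds concern maximal independent sets in $n$-vertex graphs. One pass needs $\Omega(n^2)$ bits [1, 8]. As in those proofs, the end of the stream in Theorem 2 isolates one earlier item. Assadi, Konrad, Naidu and Sundaresan [2] prove that $p$ passes need $n^{1+1/(2^p-1)-o(1)}$ bits.

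These bounds transfer to elicitation. Allow only the edges leaving one extra attribute $z$, and represent a graph edge $uv$ by the constraint $(\{z\},\{u,v\})$. However, a bound obtained from graphs in this way is at most quadratic in $d$. The bound of Theorem 3 is exponential in $d$ for fixed $p$ and $\varepsilon$.

Several ingredients of our proof are known. The pointer chasing bound (Lemma 4) is standard [12, 20, 22], and we prove the form we need only for completeness. Chakrabarti and Wirth [7] combine pointer jumping with algebraic set systems to study set cover. Increasing thresholds appear in the oracle lower bound of Karp, Upfal and Wigderson [15]. The labels in Proposition 2 act as a ramp secret sharing scheme [3].

## 6 Conclusion and future work

In the worst case, the pairwise reduction of [19] is optimal up to a factor $1+o(1)$, both as an equivalent system and, suitably encoded, as a deterministic one-scan summary. No constant number of scans brings the memory down to $N^{1-\varepsilon}\mathrm{poly}(d)$.

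Three questions remain. First, we do not know the least number of scans that suffices with $\mathrm{poly}(d)$ memory. It is unbounded and at most $O(d^2)$. Second, our tables are ordered adversarially, and random order may be easier. Third, our constructions rely on tied attribute values, and it would be useful to have equally sharp bounds for tables without ties.

## Appendix: Proofs

The asymptotic formula for $T_d$ is classical (see [17]). The proofs need only $T_d\ge3^d/(2d+1)$, which holds because $T_d$ is the largest of the $2d+1$ levels of $\{-1,0,1\}^d$.

Theorem 1 uses the following lemma.

**Lemma 1.** *Let $Q$ be the product of the first $m$ odd primes, and let $K=\lfloor1.1^m\rfloor$. The set*

$$Z=\{x-kx^2: x\in\mathbb Z_Q,\ 1\le k\le K\}\subseteq\mathbb Z_Q$$

*has at most $Q/K$ elements.*

**Proof.** Fix $k$. At most $\log_3K$ of the primes divide $k$. Modulo any other prime $\rho$, the quadratic $x-kx^2$ takes $(\rho+1)/2\le2\rho/3$ values. By the Chinese remainder theorem, it takes at most $(2/3)^{m-\log_3K}Q\le K(2/3)^mQ$ values modulo $Q$. Summing over $k$ gives $|Z|\le K^2(2/3)^mQ$. This is at most $Q/K$ because $1.1^3\cdot\frac23<1$. ∎

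**Proof of Theorem 1.** Identify $\mathcal A$ with $\mathbb Z_d$. Apply Lemma 1 with the largest $m$ for which $Q\le d^{1/8}$. Chebyshev's estimates give $m=\Theta(\log d/\log\log d)$, so $K=d^{\Theta(1/\log\log d)}$. Also $K\le Q$.

*Layers.* Put $h=\lceil\sqrt{d\ln d}\,\rceil$ and $r_0=\lfloor d/3\rfloor$. For $|r-r_0|\le h$, let

$$c(r)=1+\lfloor (r_0+h-r)/K\rfloor .$$

Then $1\le c(r)\le1+2h/K\le2h$. Let $\Lambda$ consist of the constraints with $|R|=r$ and $|L|=r-c(r)$ for some such $r$.

The function $c$ is nonincreasing, and $c(r-k)=c(r)$ implies $k<K$. So if $(L,R),(L',R')\in\Lambda$ with $R'\subseteq R$ and $k=|R\setminus R'|$, then

$$|L'|\le|L|-k,\quad\text{with equality only if }k<K. \tag{1}$$

The number of members of $\Lambda$ with $|R|=r$ is

$$\frac{d!}{r!\,r!\,(d-2r)!}\ \prod_{j=1}^{c(r)}\frac{r-j+1}{d-2r+j}. \tag{2}$$

Each numerator and denominator in the product is $d/3+O(h)$. The product is therefore at least $1-O(c(r)h/d)=1-O((\ln d)/K)$.

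Call $(L,R)$ *balanced* if, for every cyclic interval $I\subseteq\mathbb Z_d$, both $|L\cap I|$ and $|R\cap I|$ are within $2h$ of $|I|/3$. By Hoeffding's inequality [13], a sum of at most $d$ independent indicators deviates from its mean by $y$ or more with probability at most $2e^{-2y^2/d}$. Hence a uniformly random sign vector has $\big||R|-r_0\big|>h$ with probability at most $2d^{-2}$. It is unbalanced with probability at most $4d^{-6}$.

Since $T_d\ge 3^d/(2d+1)$, these two events account for $O(T_d/d)$ vectors. Summing (2) over $r$, we find that $\Lambda$ has at least $(1-O((\ln d)/K))\,T_d$ balanced members.

*Holes.* Let $\|\cdot\|$ denote distance from zero on the circle $\mathbb R/Q\mathbb Z$. The map $z(a)=Qa/d$ is a homomorphism from $\mathbb Z_d$ to this circle. Let $H$ be the set of points at distance at most 1 from $Z$. By Lemma 1, it covers at most a $2/K$ fraction of the circle. For a point $t$, define

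$$\varphi(L,R)=t+\sum_{a\in L}z(a)-\sum_{b\in R}z(b).$$

By averaging, we can fix $t$ so that $\varphi$ sends at most a $2/K$ fraction of the balanced members of $\Lambda$ into $H$. Let $\mathcal F$ consist of the other balanced members. Then $|\mathcal F|\ge(1-O((\ln d)/K))\,T_d$, which gives the claimed size.

*Witnesses.* Fix $\tau=(L,R)\in\mathcal F$, and put $r=|R|$ and $l=|L|$. Choose $x\in\mathbb Z_Q$ with $\|\varphi(L,R)-x\|\le\frac12$. Choose $a_0\in\mathbb Z_d$ with $\|z(a_0)-x^2\|\le Q/d$. Write

$$R=\{b_1,\dots,b_r\},\qquad L=\{a_0+u_1,\dots,a_0+u_l\},$$

where $0\le b_1<\dots<b_r<d$ and $0\le u_1<\dots<u_l<d$.

Balance on the intervals $\{0,\dots,b_i\}$ and $\{a_0,\dots,a_0+u_i\}$ gives $|b_i+1-3i|\le6h$ and $|u_i+1-3i|\le6h$. Define a surjection $\pi:R\to L$ by $\pi(b_i)=a_0+u_{\min(i,l)}$. Then

$$|u_{\min(i,l)}-b_i|\le12h+3(r-l)\le18h.$$

Since $QK\le d^{1/4}$, for large $d$ every $b\in R$ satisfies

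$$\|z(\pi(b))-z(b)-x^2\|\le(18h+1)\frac Qd\le\frac1{2K}. \tag{3}$$

Let $\Gamma_\tau$ be the star forest with the edges $\pi(b)\to b$. It violates $\tau$.

*Part (a).* Suppose that $\Gamma_\tau$ violates $(L',R')\in\mathcal F$. Then $R'\subseteq R$ and $\pi(R')\subseteq L'$. Put $k=|R\setminus R'|$. Surjectivity of $\pi$ and (1) give

$$|L|-k\le|\pi(R')|\le|L'|\le|L|-k .$$

So $L'=\pi(R')$ and $k<K$. If $k=0$, then $(L',R')=\tau$.

Suppose $k\ge1$. Each of the $k$ elements of $L\setminus L'$ has a preimage in $R\setminus R'$, so $\pi$ is a bijection between these two sets. Thus

$$\varphi(L',R')=\varphi(L,R)-\sum_{b\in R\setminus R'}\big(z(\pi(b))-z(b)\big).$$

By (3), this point is within $\frac12+\frac k{2K}\le1$ of $x-kx^2\in Z$. It therefore lies in $H$, contradicting $(L',R')\in\mathcal F$.

*Part (b).* Let $\mathcal N$ be equivalent to $\mathcal F$. Then $\Gamma_\tau$ violates some $(L^*,R^*)\in\mathcal N$, so $R^*\subseteq R$ and $\pi(R^*)\subseteq L^*$.

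The subforest of $\Gamma_\tau$ formed by the edges entering $R^*$ also violates $(L^*,R^*)$. It therefore violates a member of $\mathcal F$, which must be $\tau$ by (a). Hence $R^*=R$ and $L\subseteq L^*$.

Suppose that $a\in L^*\setminus L$. As $r>l$, there is a surjection $\pi':R\to L\cup\{a\}$. Its star forest violates $(L^*,R^*)$, and so it violates some $(L',R')\in\mathcal F$. Then $R'\subseteq R$ and

$$|L'|\ge|\pi'(R')|\ge|L|+1-|R\setminus R'|,$$

contrary to (1). So $L^*=L$, and $\tau\in\mathcal N$. ∎

**Proof of Theorem 2.** For the upper bound, keep the antichain of maximal sign vectors among the constraints seen so far. It is equivalent to those constraints, so the answer can be computed from it. By [21, Theorem 1.4], the logarithm of the number of antichains in $\{-1,0,1\}^d$ is at most $(1+(4\log3)/d)\,T_d$. It suffices to store the index of the current antichain.

For the lower bound, consider tables that begin with $\mathbf 0$ followed by a subsystem of $\mathcal F$. Suppose that two different subsystems $\mathcal F'$ and $\mathcal F''$ lead to the same state, with $\tau\in\mathcal F'\setminus\mathcal F''$. Continue both tables with the constraints $(\{A\},\{B\})$ for all $A\neq B$ such that $A\to B$ is not an edge of $\Gamma_\tau$. Only subgraphs of $\Gamma_\tau$ satisfy these constraints.

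By Theorem 1(a), $\Gamma_\tau$ is the only correct answer for the table containing $\mathcal F''$. It is incorrect for the table containing $\mathcal F'$. The algorithm gives the same answer on both, a contradiction. So there are at least $2^{|\mathcal F|}$ states. ∎

To prove Proposition 2, we need some linear codes.

**Lemma 2.** *Let $\mathbb F$ be a finite field with $|\mathbb F|^\Delta\ge2^{n+1}$, and let $0\le a\le n-3\Delta$. There are matrices $U\in\mathbb F^{n\times(a+\Delta)}$ and $V\in\mathbb F^{n\times\Delta}$ such that any $a$ rows of $U$ are linearly independent, and any $a+3\Delta$ rows of $[U\ V]$ have rank $a+2\Delta$.*

**Proof.** Choose all entries uniformly and independently. For a random $r\times(r+\Delta)$ matrix, a union bound over nonzero combinations of the rows shows that the rank is below $r$ with probability less than $|\mathbb F|^{-\Delta}$. The same holds for its transpose. At most $2^{n+1}$ such submatrices must have full rank, so some choice works. ∎

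**Proof of Proposition 2.** Put $n=3k\Delta$ and $a_i=3\Delta(i-1)$, so that $a_{k+1}=n$. Let $\mathbb D$ and $\mathbb F$ be fields of orders $2^\lambda$ and $2^{4k}$. Lemma 2 applies to both.

*Pointers.* Identify $[M]$ with $\mathbb D^{2\Delta}$. Lemma 2 with $a=0$ gives a map $C:[M]\to\mathbb D^n$ such that any $3\Delta$ coordinates of $C(s)$ determine $s$.

*Labels.* For each $i\in[k]$, take $U_i,V_i$ from Lemma 2 over $\mathbb F$ with $a=a_i$. Since $|\mathbb F|^\Delta\ge 2^n$, we can fix a surjection $E_i$ from $\mathbb F^\Delta$ onto the subsets of $[n]$ of size at most $a_i$.

A *labelling* is a map $\gamma:J\to\mathbb F^k$ with $J\subseteq[n]$. It *$i$-excuses* a set $W\subseteq J$ if there are $u,v$ such that

$$\gamma(j)_i=(U_iu+V_iv)_j\ \text{ for all }j\in J,\qquad W\subseteq E_i(v).$$

This notion has four properties.

- **(E1)** If $\gamma$ $i$-excuses $W$ and $J'\subseteq J$, then $\gamma|_{J'}$ $i$-excuses every subset of $W\cap J'$. The same $u,v$ work.
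- **(E2)** If $|J|\le a_i$, then every $W\subseteq J$ is $i$-excused. Choose $v$ with $E_i(v)=J$. The rows of $U_i$ indexed by $J$ are independent, so we can solve for $u$.
- **(E3)** If $|J|\ge a_{i+1}$, then the union of all $i$-excused sets has at most $a_i$ elements. Indeed, at most one pair $(u,v)$ fits $\gamma$.
- **(E4)** If $\gamma$ $i$-excuses $W_i$ for each $i$, and $j\notin J$, then some extension of $\gamma$ to $J\cup\{j\}$ does too. Set $\gamma(j)_i=(U_iu+V_iv)_j$, using the pair $(u,v)$ that excuses $W_i$.

*Attributes and $\mathcal N_0$.* For each $j\in[n]$, take attributes $x_{j,\sigma}$ for $\sigma\in\mathbb D^k$ and $y_{j,\eta}$ for $\eta\in\mathbb F^k$. Their number is $d=n(2^{\lambda k}+2^{4k^2})\le6k\Delta2^{\lambda k}$. The system $\mathcal N_0$ contains:

- $(\{A\},\{B\})$ for each ordered pair of distinct attributes that is not of the form $(x_{j,\sigma},y_{j,\eta})$;
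- $(\{x_{j,\sigma}:\sigma\in\mathbb D^k\},\ \{y_{j,\eta},y_{j,\eta'}\})$ for each $j$ and each $\eta\ne\eta'$.

We call a graph satisfying $\mathcal N_0$ a *layout*. It is given by a labelling $\gamma:J\to\mathbb F^k$ and nonempty sets $P_j\subseteq\mathbb D^k$ for $j\in J$. Its edges are $x_{j,\sigma}\to y_{j,\gamma(j)}$ for $j\in J$ and $\sigma\in P_j$. Every layout is a star forest, and hence a p-graph.

*The system $\mathcal N_i$.* For $i\ge2$, there is one constraint for each choice of:

- a pointer $s\in[M]$ and a labelling $\gamma':J'\to\mathbb F^k$;
- a set $W\subseteq J'$ that $\gamma'$ $(i-1)$-excuses;
- a set $W'\subseteq J'$ that $\gamma'$ does not $i$-excuse.

For $i=1$ the choices are the same, except that $s=s_0$ and $W=J'$. By (E2), $|J'|>a_i$ in all cases.

The constraint has $R=\{y_{j,\gamma'(j)}:j\in J'\}$. Its set $L$ consists of the $x_{j,\sigma}$ with $j\in J'$ that satisfy both of the conditions

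$$j\notin W\Rightarrow\sigma_{i-1}=C(s)_j,\qquad j\in W'\Rightarrow\sigma_i\ne C(f_i(s))_j. \tag{4}$$

A layout violates this constraint iff $J'\subseteq J$, $\gamma'=\gamma|_{J'}$, and for each $j\in J'$ some $\sigma\in P_j$ satisfies (4). Part 1 holds by construction.

*Part 2.* For $i\ge 2$, the constraints of $\mathcal N_i$ have $|R|>a_i>2$, so they are not in $\mathcal N_0$. They also have a position $j\in J'\setminus W$, because $|W|\le a_{i-1}$. At that position, component $i-1$ is constant over the $\sigma$ with $x_{j,\sigma}\in L$. No other component is constant at any position of $J'$, and for $i=1$ no component is. So $L$ determines $i$, which proves disjointness.

In a choice of $(J',\gamma',W,W')$, each position has at most $1+4\cdot2^{4k^2}\le2^{5k^2}$ options. Thus $|\mathcal N_i|\le M2^{15k^3\Delta}$ for $i\ge1$. Since $\Delta\ge k$, we also have $|\mathcal N_0|\le2d^2\le72k^2\Delta^2M$. The total is less than $M2^{16k^3\Delta}$.

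*Part 3.* For a layout, define the set of *wrong positions* at level $i$ by

$$W_i=\{j\in J:\ \sigma_i\ne C(s_i)_j\text{ for some }\sigma\in P_j\}.$$

**Lemma 3.** *A layout satisfies $\mathcal N_1\cup\dots\cup\mathcal N_k$ iff $\gamma$ $i$-excuses $W_i$ for every $i\in[k]$.*

**Proof.** (⇒) Suppose not, and let $i$ be least such that $W_i$ is not $i$-excused. Take $s=s_{i-1}$, $\gamma'=\gamma$ and $W'=W_i$. Take $W=W_{i-1}$ if $i\ge2$, and $W=J$ if $i=1$. These choices define a constraint of $\mathcal N_i$.

For $j\in W_i$, pick $\sigma\in P_j$ with $\sigma_i\neq C(s_i)_j$. For the other $j\in J$, pick any $\sigma\in P_j$. The second condition of (4) holds by this choice. The first holds by the definition of $W_{i-1}$, and is vacuous when $i=1$. So the layout violates the constraint.

(⇐) Suppose that the layout violates the constraint of $\mathcal N_i$ given by $(s,\gamma',W,W')$. We first show that $s=s_{i-1}$. For $i=1$ this holds by definition.

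Let $i\ge2$. The labelling $\gamma'=\gamma|_{J'}$ $(i-1)$-excuses $W$. By (E1), it also $(i-1)$-excuses $W_{i-1}\cap J'$. Since $|J'|>a_i$, property (E3) shows that these two sets together cover at most $a_{i-1}$ positions. So at least $3\Delta$ positions $j\in J'$ lie in neither.

At each such position, some $\sigma\in P_j$ has $\sigma_{i-1}=C(s)_j$ by (4). It also has $\sigma_{i-1}=C(s_{i-1})_j$, because $j\notin W_{i-1}$. Thus $C(s)$ and $C(s_{i-1})$ agree in $3\Delta$ coordinates, and $s=s_{i-1}$.

Now $f_i(s)=s_i$, so (4) gives $W'\subseteq W_i\cap J'$. By (E1), $\gamma'$ $i$-excuses $W'$. This contradicts the choice of $W'$. ∎

We return to Part 3. Take a maximal p-graph satisfying all the systems. It is a layout. Suppose that some $j\in[n]$ is missing from $J$. Extend $\gamma$ to $j$ by (E4), and put

$$P_j=\{(C(s_1)_j,\dots,C(s_k)_j)\}.$$

This adds an edge and changes none of the sets $W_i$. By Lemma 3, the new layout satisfies all the systems, contradicting maximality.

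So $J=[n]$. By (E3), at least $n-a_k=3\Delta$ positions lie in no $k$-excused set, and they can be found from $\gamma$ alone. By Lemma 3 they lie outside $W_k$. At each of them, every $\sigma\in P_j$ has $\sigma_k=C(s_k)_j$. These coordinates determine $s_k$. ∎

**Lemma 4 (pointer chasing).** *Let $k=p+1$ and $M\ge24$. Suppose a stream consists of segments $k,k-1,\dots,1$ in this order, where segment $i$ depends only on $f_i:[M]\to[M]$. A randomized $p$-scan algorithm that finds $s_k$ uses $S\ge M/(24k^3)$ bits.*

**Proof.** Choose the $f_i$ independently and uniformly. Fix a random string for which the algorithm succeeds with probability at least $2/3$ over this choice. The *transcript* is the list of the $pk$ states reached at the ends of segments.

Given the preceding state, each entry of the transcript imposes a condition on only one function. So, conditioned on any prefix of the transcript, the $f_i$ remain independent. Moreover, the conditional distribution of $f_i$ changes only when segment $i$ is read.

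Let $\mu_i(x,y)$ be the probability that $f_i(x)=y$, given the transcript of the first $i-1$ scans. Put $\theta=e^2/M$, and let $B_i$ be the event that $\mu_i(s_{i-1},s_i)\ge\theta$. Since $\mu_1\equiv1/M$, the event $B_1$ is empty.

Fix $i<k$. Let $\Pi$ be the prefix that ends just after segment $i+1$ in scan $i$. Given $\Pi$, the marginals of $f_i$ are $\mu_i$, and those of $f_{i+1}$ are $\mu_{i+1}$. Also $s_{i-1}$, $f_i$ and $f_{i+1}$ are independent given $\Pi$. Therefore

$$\Pr[B_{i+1}\setminus B_i\mid\Pi]\ \le\ \theta\sum_{(y,z):\ \mu_{i+1}(y,z)\ge\theta}\mu_{i+1}(y,z). \tag{5}$$

The function $w\ln(Mw)-w+1/M$ is nonnegative for $w\ge0$, and is at least $w$ for $w\ge\theta$. Summing it over all the values $w=\mu_{i+1}(y,z)$ shows that the sum in (5) is at most

$$\sum_{y,z}\mu_{i+1}(y,z)\ln\big(M\mu_{i+1}(y,z)\big).$$

Write $\mathrm{Ent}$ for entropy in nats. The expectation of the last expression is

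$$\sum_y\big(\ln M-\mathrm{Ent}(f_{i+1}(y)\mid\Pi)\big)\ \le\ \mathrm{Ent}(f_{i+1})-\mathrm{Ent}(f_{i+1}\mid\Pi)\ \le\ \mathrm{Ent}(\Pi)\ \le\ pkS .$$

Summing (5) over $i$ gives $\Pr[B_k]\le\theta k^3S$.

The answer is a function of the full transcript. Given that transcript and $s_{k-1}$, the pointer $s_k$ has distribution $\mu_k(s_{k-1},\cdot)$. So the probability that the answer is correct while $B_k$ fails is at most $\theta$. Hence $2/3\le\theta(k^3S+1)$, and $k^3S\ge M/12-1\ge M/24$. ∎

**Proof of Theorem 3.** Put

$$k=p+1,\qquad\lambda=\lceil16k^3/\varepsilon\rceil,\qquad\Delta=\left\lfloor\frac{\log N}{2\lambda+16k^3}\right\rfloor .$$

Then $\lambda\le17k^3/\varepsilon$ and $2\lambda+16k^3\le(2+\varepsilon)\lambda\le51k^3/\varepsilon$. The hypothesis on $N$ gives $\Delta\ge k$, so Proposition 2 applies.

List the sign vectors of $\mathcal N_k,\dots,\mathcal N_2$, then those of $\mathcal N_0\cup\mathcal N_1$, and then the superior example $\mathbf 0$. This table has at most $M2^{16k^3\Delta}\le N$ tuples, all distinct. It has $d\le6k\Delta2^{\lambda k}\le2^{17k^4/\varepsilon}\log N$ attributes.

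Every correct answer for this table determines $s_k$. By Lemma 4,

$$\log S\ \ge\ 2\lambda\Delta-\log(24k^3)\ \ge\ \frac{2}{2+\varepsilon}\log N-3\lambda\ \ge\ (1-\varepsilon)\log N .$$

The second inequality uses $\log(24k^3)\le\lambda$. The third uses $2/(2+\varepsilon)\ge1-\varepsilon/2$ and $3\lambda\le51k^3/\varepsilon\le(\varepsilon/2)\log N$. ∎

**Proof of Corollary 2.** Use the construction of Proposition 2 with $k=p+1$, $\lambda=4k$ and $\Delta=\lfloor\nu/(3k2^{8k^2})\rfloor$. For large $\nu$ we have $\Delta\ge k$.

The vertices of the hypergraph are the $3k\Delta2^{8k^2}$ possible edges $x_{j,\sigma}\to y_{j,\eta}$, padded to $\nu$ with isolated vertices. In the stream, replace each constraint by all the minimal sets of possible edges that violate it.

Apart from the padding, the independent sets are exactly the layouts that satisfy all the systems. So every maximal independent set determines $s_k$. Since $24k^3\le 2^{2k\Delta}$, Lemma 4 gives

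$$S\ \ge\ \frac{2^{8k\Delta}}{24k^3}\ \ge\ 2^{6k\Delta}\ \ge\ 2^{\nu/2^{8k^2}}. \qquad ∎$$
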